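\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Robust Reconstruction of Bandlimited Noise with Leaky Multi-Channel Time Encoding:\\ Identical Channels Count Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time encoding machine represents a signal by the times at which an integrator reaches a threshold. Adam, Scholefield and Vetterli showed that $M$ copies of such a machine, started in different states, encode $M$ times the bandwidth of one. Their theorem concerns perfect integrators and exact spike times, whereas circuits and neurons leak, and clocks jitter.

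In this paper, we determine the bandwidth that remains under leak and Gaussian timing jitter. The input is bounded bandlimited noise: a lowpass filtered i.i.d.\ sequence with a smooth positive density on an interval. The bias keeps every integrator increasing. Reconstruction is called robust if the mean-squared error per unit time, in the limit of long records, vanishes with the jitter. Let $R$ be the total firing rate, with identical channels counted only once. For channels with a common positive leak, we prove that robust reconstruction is possible if $R$ is above the Nyquist rate and impossible if $R$ is below it. Thus any leak removes the entire gain from shifted integrators, while arbitrarily small differences between the thresholds make the rates add again. The impossibility result also holds for unequal positive leaks.

The main step is a synchronization theorem. Under the same assumptions on input and bias, identical leaky machines synchronize in mean from all initial states, however small the leak, the amplitude and the bandwidth.
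\end{abstract}

\section{Introduction}

Sensory systems represent fast stimuli with many slow neurons. A converter could do the same with many slow time encoding machines (TEMs), each of which integrates its input and records the times at which a threshold is reached~\cite{lazar2004}. In both cases, one wants to know how much more a population can encode than one of its members.

Adam, Scholefield and Vetterli~\cite{adam2020} gave an answer for perfect integrators. If $M$ identical machines start in different states, their integrators keep the same shifts forever and their spikes stay apart. The bandwidth for which reconstruction is guaranteed is then multiplied by $M$. No filters or coupling are needed, and the shifts need not be known. The same authors point out that the integrator circuit is in fact leaky. They observe numerically that reconstruction degrades when the shifts are small, and they leave the theory of noisy spike times and of unequal parameters for future work.

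These three issues are linked. With a leak, the shifts are no longer conserved, and the signal itself changes them. The spikes of different channels remain distinct, so a uniqueness theorem does not detect the change. A decoder with a noisy clock, however, can only use spikes that it can tell apart.

In this paper, we find the exact bandwidth of an array of TEMs with a common leak $\lambda>0$ and arbitrary biases and thresholds. The input is bounded noise with spectrum $[-\Omega,\Omega]$ (Definition~\ref{def:noise}), and each bias is large enough to keep the integrator increasing. We ask that the error per unit time on long records tend to zero with the timing jitter. Theorem~\ref{thm:main} shows that the critical bandwidth is
\[
\Omega=\pi R,\qquad R=\text{sum of the firing rates of the \emph{distinct} machines}.
\]
Below this value, a convex least-squares decoder succeeds without knowing the initial states. Above it, every decoder has an error floor, which can be taken independent of the jitter and of the number of copies of each machine.

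For $M$ identical machines, this means that the $M$-fold gain holds at $\lambda=0$ and disappears at every $\lambda>0$. The reason is Theorem~\ref{thm:sync}: the input synchronizes the channels. The gain is recovered by giving the channels different thresholds. Our results are asymptotic in the length of the record, and we do not estimate how long synchronization takes.

\section{Background and Motivation}

\subsection{Previous Work on Leaky and Multi-Channel Time Encoding}

Lazar and T\'oth~\cite{lazar2004} proved perfect recovery from a single TEM. Populations of integrate-and-fire encoders preceded by suitable filters were studied in~\cite{lazar2005,lazar2008}. The scheme of~\cite{adam2020} dispenses with the filters, and was extended to mixed signals and videos in~\cite{adam2019,adam2021}, where recovery is governed by a count of spikes. These conditions concern exact spike times.

For one leaky channel, Feichtinger et al.~\cite{feichtinger2012} gave approximate reconstruction bounds. They view the spikes as samples of a leaky primitive of the input, a device that we use in Lemma~\ref{lem:unique}. Thao, Rzepka and Mi\'skowicz~\cite{thao2022} showed that projections onto convex sets converge to a weighted pseudo-inverse of the leaky sampling operator, and studied time quantization. Carbajal and Romero~\cite{carbajal2024} gave approximate encoding guarantees under uncertainty in the leak and the spike times. To our knowledge, the critical bandwidth of a leaky array under jitter has not been determined before.

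The qualitative picture goes back to Knight~\cite{knight1972}. He found that the firing rate of a population of perfect integrators replicates the stimulus, and that slightly forgetful, noise-free encoders give a much poorer copy because they lock to it. Experiments also show that diversity among neurons increases the information carried by a population~\cite{padmanabhan2010}. Theorem~\ref{thm:main} turns these observations into a sharp threshold that applies to all decoders.

\subsection{Foundations for Understanding Synchronization}

Neurons respond to a repeated fluctuating current with reproducible spike times~\cite{mainen1995}. Brette and Guigon~\cite{brette2003} argued that this is a general property of spiking models under aperiodic input. They gave simulations, and a theoretical explanation for currents that cross the level needed to fire. The bias of a TEM excludes such crossings. Synchronization by weak white noise was derived in~\cite{teramae2004}.

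The rigorous theory for circle maps, from Antonov~\cite{antonov1984} to Newman~\cite{newman2015} and Malicet~\cite{malicet2017}, assumes memoryless noise. Some non-Markovian results exist, for instance for dissipative equations driven by sufficiently strong fractional Brownian motion~\cite{blessing2026}. A bandlimited input has a particular difficulty: it is analytic, so its past determines its future. Changing one of its coefficients changes the dynamics at all times.

We keep the outline of the memoryless theory, which combines a rare contracting event with a bound on later expansion. The use of rotations to shrink an arc in Lemma~\ref{lem:pattern} also comes from that theory. Both ingredients need different proofs here. We bound the expansion by averaging over coefficients, an idea taken from Wegner's estimate for random operators~\cite{wegner1981}, and absorb the infinite tails of the filter into the bound itself. We obtain contraction from weak, narrowband inputs by analytic continuation in their amplitude.

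\section{Single-Channel Leaky TEM}

\subsection{Leaky Time Encoding Definition}

\begin{definition}
A \emph{leaky TEM} with parameters $\kappa,\delta,b>0$ and leak $\lambda\ge0$ has a state $y\in[-\delta,\delta)$ that follows $\dot y=-\lambda y+(x(t)+b)/\kappa$. When $y$ reaches $\delta$, the machine \emph{spikes} and $y$ is set to $-\delta$.
\end{definition}

The machine of~\cite{adam2020} is the case $\lambda=0$. Setting $v=\kappa(y+\delta)$, $\beta=b+\lambda\kappa\delta$ and $\theta=2\kappa\delta$ gives
\begin{equation}\label{eq:v}
\dot v=\beta+x(t)-\lambda v,\qquad v\text{ resets from }\theta\text{ to }0.
\end{equation}
We call $(\lambda,\beta,\theta)$ the \emph{type} of the machine. Machines of the same type are called identical. Our inputs satisfy $|x|\le c$, and we always assume the bias condition
\begin{equation}\label{eq:bias}
\mu:=\beta-\lambda\theta=b-\lambda\kappa\delta>c .
\end{equation}
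It keeps $v$ increasing between spikes, and reduces to the condition $b>c$ of~\cite{adam2020} when $\lambda=0$. Consecutive spike times satisfy
\begin{equation}\label{eq:meas}
\cL_{t_k,t_{k+1}}(x+\beta)=\theta,\qquad\text{where}\quad \cL_{s,t}(h)=\int_s^t e^{-\lambda|t-u|}h(u)\,du .
\end{equation}
Unless stated otherwise, $\lambda>0$.

\subsection{Bandlimited Noise}

Let $\cB_c$ be the set of real signals bounded by $c$ with spectrum in $[-\Omega,\Omega]$. It is convex, and compact for locally uniform convergence. The classical results that we use are listed as (P1)--(P5) in Appendix~\ref{app:previous}.

\begin{definition}\label{def:noise}
\emph{Bandlimited noise} is a random signal
\[
x(t)=\sum_{j\in\Z}a_jg_j(t),\qquad g_j(t)=g(t-j),
\]
with the following properties.
\begin{enumerate}
\item The $a_j$ are i.i.d.\ on $[-1,1]$, with an even density $p$ that is positive and $C^1$ on this closed interval.
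\item The filter $g$ is real and continuous, and $g(t)=O(|t|^{-3})$. Its Fourier transform $\hat g$ is nonzero exactly on $(-\Omega,\Omega)$, where $0<\Omega<\pi$.
\end{enumerate}
We set $c=\sup_t\sum_j|g_j(t)|$, so that $x\in\cB_c$.
\end{definition}

Uniform coefficients and a raised-cosine filter are an example. The time unit is the spacing of the coefficients, and $\Omega<\pi$ says that they arrive faster than the Nyquist rate. Below, $C$ denotes constants that depend only on the law of $x$ and on the types involved, unless we say otherwise. We write $\langle K,g_j\rangle=\int Kg_j$.

We will use the Fej\'er pulse $\psi(t)=\bigl(\sin(\Omega t/4)/(\Omega t/4)\bigr)^2$. By (P2), $\psi=w*g$ for a real $w\in L^1(\R)$ with spectrum in $[-\Omega/2,\Omega/2]$. The function $u\mapsto w(u-s)g(t-u)$ has spectrum inside $(-2\pi,2\pi)$, so Poisson summation gives
\begin{equation}\label{eq:pulse}
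\psi(t-s)=\sum_j w(j-s)g_j(t)\qquad\text{for every } s\in\R,
\end{equation}
with summable coefficients.

\begin{lemma}\label{lem:complete}
(i) Let $K\in L^\infty(\R)$ be nonnegative or compactly supported. If $\langle K,g_j\rangle=0$ for all $j\ge0$, then $K=0$.

(ii) For every $\gamma>0$ there is $\gamma'>0$ such that $0\le K\le1$ and $\int_0^1K\ge\gamma$ imply $\sup_{j\ge0}|\langle K,g_j\rangle|\ge\gamma'$.
\end{lemma}

\begin{proof}
The function $s\mapsto\int K(u)g(u-s)\,du$ is bounded, has spectrum in $[-\Omega,\Omega]$ and vanishes at $0,1,2,\dots$. By (P1) it is zero. If $K\ge0$, integrating against $w(s)$ gives $\int K\psi=0$, so $K=0$. If $K$ has compact support, the entire function $\hat K$ vanishes on $(-\Omega,\Omega)$, so again $K=0$. If (ii) failed, a weak-$*$ limit of counterexamples would contradict (i).
\end{proof}

\section{Single-Channel Leaky TEM: A Circle Map Perspective}

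\subsection{The Phase Flow}

With no input, the machine fires at the rate $\nu=\lambda/\log(\beta/\mu)$. Define its \emph{phase} $\varphi$ as the spike count plus $(\nu/\lambda)\log\bigl(\beta/(\beta-\lambda v)\bigr)$. The phase is continuous, spikes occur when it is an integer, and
\begin{equation}\label{eq:phase}
\dot\varphi=\nu+x(t)Z(\varphi),\qquad Z(\varphi)=\frac{\nu}{\beta}\,e^{\lambda(\varphi-\lfloor\varphi\rfloor)/\nu}\in\Bigl[\frac\nu\beta,\frac\nu\mu\Bigr].
\end{equation}
By~\eqref{eq:bias}, the speed $\dot\varphi$ lies between two positive constants. Trajectories extend uniquely to all of $\R$. The flow $F_{s,t}:\varphi(s)\mapsto\varphi(t)$ is an increasing homeomorphism with $F_{s,t}(z+1)=F_{s,t}(z)+1$. In particular,
\begin{equation}\label{eq:add}
|F_{s,t}(z)-z-F_{s,t}(0)|\le1 .
\end{equation}

By~\eqref{eq:add} and the subadditive ergodic theorem~\cite{kingman1968}, $F_{0,n}(0)/n$ and $F_{-n,0}(0)/n$ converge almost surely to the same constant $r$. This \emph{firing rate} is shared by all trajectories, in both directions of time. Integrating~\eqref{eq:v} and using $\E x(t)=0$ gives $\beta-\lambda\theta\le r\theta\le\beta$, that is,
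\begin{equation}\label{eq:rate}
\Bigl|r-\frac{b}{2\kappa\delta}\Bigr|\le\frac\lambda2 .
\end{equation}

Between spikes, a small change of phase obeys the linearization of~\eqref{eq:phase}. At a spike, it is multiplied by the ratio of the speeds after and before the reset. The flow is therefore piecewise $C^1$, with right derivative
\begin{equation}\label{eq:der}
\log F'_{s,t}(\varphi(s))=\int_s^t x(u)Z'(\varphi(u))\,du+\sum_{s<t_k\le t}\log\frac{1+x(t_k)/\beta}{1+x(t_k)/\mu}.
\end{equation}
Let $\|x\|_I$ be the sum of $\max_{[n,n+1]}|x|$ over the integers $n$ for which $[n,n+1]$ meets $I$. Then
\begin{equation}\label{eq:dist}
|\log F'_{s,t}|\le C\|x\|_{[s,t]} .
\end{equation}
In the same way, for an input $x+\alpha h$ that stays bounded by $c$, the final phase is Lipschitz in $\alpha$, and for almost every $\alpha$,
\begin{equation}\label{eq:var}
\partial_\alpha F_{s,t}(z)=\int_s^t h(u)\,Z(\varphi(u))\,F'_{u,t}(\varphi(u))\,du,\qquad \varphi(u)=F_{s,u}(z).
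\end{equation}
(When $t$ is a spike time, the one-sided derivatives are positive multiples of the integral. They vanish at almost every such $\alpha$, because the final phase is then an integer.)

\subsection{Synchronization by the Input}

For a particular input, $F'_{s,t}$ can be exponentially large in $t-s$. The next lemma shows that its mean stays bounded. This holds even if half of the coefficients are frozen, provided that the trajectory sees little input before it reaches the random half.

\begin{lemma}\label{lem:wegner}
For every $A$ there is a constant $C_A$ with the following property. Fix $(a_j)_{j<0}$ and $s_0\le0$ such that $\|x\|_{[s_0,0]}\le A$ for all values of $(a_j)_{j\ge0}$. Let $\E_+$ be the expectation over $(a_j)_{j\ge0}$. Then
\[
\E_+|F_{s_0,t}(z)-F_{s_0,t}(z')|\le C_A|z-z'|\qquad\text{for all } t\ge s_0\text{ and } z,z'\in\R .
\]
The same statement holds for the inverse flow, with time and the indices $j$ reversed.
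\end{lemma}

The second ingredient is an input that squeezes almost the whole circle of states into a short arc.

\begin{lemma}\label{lem:pattern}
For every $\eta\in(0,1)$ there is a finite sum $\bar x=\sum_j\bar a_jg_j$, with $|\bar a_j|<1$, such that for all large $\ell$ the flow $F_{-\ell,\ell}$ with input $\bar x$ maps some closed interval of length $1-\eta$ onto an interval of length less than $\eta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. Together they show that the shift between two identical machines disappears.

\begin{thm}\label{thm:sync}
Let a TEM with leak $\lambda>0$ satisfy~\eqref{eq:bias} and be driven by bandlimited noise. For all initial phases $z,z'\in[0,1]$ there is a random variable $\chi\in\{-1,0,1\}$ such that
\[
\lim_{t\to\infty}\E\,|F_{0,t}(z')-F_{0,t}(z)-\chi|=0 .
\]
The convergence is uniform in $z$ and $z'$.
\end{thm}

\begin{proof}
Write $\Delta_t=F_{0,t}(z')-F_{0,t}(z)\in[-1,1]$ and
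\[
\Xi(z,z')=\min_{i\in\{-1,0,1\}}\bigl(|\Delta_t-i|+|\Delta_{t'}-i|\bigr)\le2 .
\]
It suffices to show that $\E\,\Xi\to0$ uniformly as $t,t'\to\infty$, since $\Delta_t$ is then Cauchy in $L^1$ with an integer limit. By Lemma~\ref{lem:wegner} with $s_0=0$, the function $\E\,\Xi$ is Lipschitz in $(z,z')$, uniformly in $t,t'$. So it is enough to show that $\E\,\bar\Xi\to0$, where $\bar\Xi$ is the integral of $\Xi$ over $[0,1]^2$.

Fix $\eta$ and take $\bar x$ from Lemma~\ref{lem:pattern}. Choose a large integer $\ell$ such that $\bar a$ is supported in $[-\ell,\ell]$ and $\|\bar x\|_{\{|u|\ge\ell\}}\le1$. With input $\bar x$, the map $F_{-\ell,\ell}$ sends a closed interval $J$ of length $1-\eta$ into an open interval $J'$ of length $\eta$. For an integer $m>\ell$, define the events
\[
\cE_n=\{\,|a_{n+j}-\bar a_j|\le1/m\text{ for all }|j|<m\,\}.
\]
They have a common probability $p_0>0$. On $\cE_0$, whatever the other coefficients are,
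\[
|x(u)-\bar x(u)|\le c/m+C(1+m-|u|)^{-2},\qquad |u|\le m .
\]
This has two consequences. First, $\|x\|_{[\ell,m]}$ and $\|x\|_{[-m,-\ell]}$ are bounded by a constant $A$ that does \emph{not} depend on $\eta$, $\ell$ or $m$. Second, by~\eqref{eq:var}, we can fix $m$ so large that $F_{-\ell,\ell}(J)\subset J'$ on $\cE_0$. The translated statements hold on $\cE_n$.

Let $n\ge m$ and $t,t'\ge n+m$. Let $J''$ be the gap of length $\eta$ between $J$ and $J+1$. Apply Lemma~\ref{lem:wegner} forward with origin $n+m$, and backward with origin $n-m$. In each case the frozen coefficients determine $\cE_n$. Writing $|\cdot|$ for length, we get
\begin{equation}\label{eq:twosides}
\E\bigl[\,|F_{n+\ell,t}(J')|\;\big|\;\cE_n\bigr]\le C_A\eta,\qquad
\E\bigl[\,|F_{0,n-\ell}^{-1}(J'')|\;\big|\;\cE_n\bigr]\le C_A\eta .
\end{equation}
Suppose that $\cE_n$ occurs and that neither $z$ nor $z'$ lies in $F_{0,n-\ell}^{-1}(J'')+\Z$. At time $n-\ell$ the two phases lie in integer translates of $J$, which differ by some $i\in\{-1,0,1\}$. At time $n+\ell$ they lie in the same translates of $J'$. Hence $|\Delta_t-i|\le|F_{n+\ell,t}(J')|$, and likewise for $t'$. On $\cE_n$ we therefore have
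\[
\bar\Xi\le4|F_{0,n-\ell}^{-1}(J'')|+|F_{n+\ell,t}(J')|+|F_{n+\ell,t'}(J')| ,
\]
and~\eqref{eq:twosides} gives $\E[\bar\Xi\mid\cE_n]\le6C_A\eta$.

It remains to remove the conditioning. The events $\cE_{2m},\cE_{4m},\dots,\cE_{2qm}$ are independent. Let $Y$ be the number of them that occur, divided by $qp_0$. Then $\E|Y-1|\le(qp_0)^{-1/2}$. For $t,t'\ge(2q+1)m$,
\[
\E\,\bar\Xi\le\E[\bar\Xi Y]+2\,\E|Y-1|\le6C_A\eta+2(qp_0)^{-1/2}.
\]
Let $t,t'\to\infty$, then $q\to\infty$, and then $\eta\to0$.
\end{proof}

\section{M-Channel Leaky TEM}

\subsection{M-Channel Leaky TEM Definition}

\begin{definition}
An \emph{$M$-channel leaky TEM} consists of $M$ uncoupled machines that satisfy~\eqref{eq:bias}, receive the same input, and start at time $0$ from arbitrary deterministic states. If there are $P$ distinct types among them, with firing rates $r_1,\dots,r_P$, its \emph{effective rate} is $R=r_1+\dots+r_P$.
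\end{definition}

Let $t^{(i)}_k$ be the $k$th spike time of channel $i$. On a record of integer length $L$, the decoder receives
\[
\tilde t^{(i)}_k=t^{(i)}_k+\sigma\xi^{(i)}_k
\]
for every spike in $(0,L]$, together with its labels $i$ and $k$. The $\xi_k^{(i)}$ are standard Gaussian variables, independent of each other and of $x$.

\begin{definition}\label{def:robust}
The \emph{distortion} is
\[
D_L(\sigma)=\inf_{\hat x}\frac1L\,\E\int_0^L|x(t)-\hat x(t)|^2\,dt ,
\]
where $\hat x$ ranges over all measurable decoders. They may use the law of $x$, the types and the initial states. \emph{Robust reconstruction} is possible if $\lim_{\sigma\to0}\limsup_{L\to\infty}D_L(\sigma)=0$.
\end{definition}

This is a weak requirement. It asks only that every target error be met by some clock precision that works for arbitrarily long records.

\subsection{Failure of Reconstruction Below the Nyquist Rate}

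A count of spikes alone does not rule out a nonlinear decoder. We will use the fact that the signals producing given spike times form an affine slice, and that the conditional law is well spread over this slice. Theorem~\ref{thm:sync} then shows that further copies of a machine add a vanishing amount of information per unit time.

\begin{prop}\label{prop:converse}
Let the input be bandlimited noise, let all leaks be positive, and let $R<\Omega/\pi$. There is $D_*>0$, depending only on the law of $x$ and the set of types, such that $\liminf_{L\to\infty}D_L(\sigma)\ge D_*$ for every $\sigma>0$.
\end{prop}

\begin{proof}
Fix $\rho>0$ with $R+(P+2)\rho<\Omega/\pi$. Set $N_l=\lceil(r_l+\rho)L\rceil$, $N=\sum_lN_l$ and $q=\lceil\rho L\rceil$. Write $\mathbf a=(a_0,\dots,a_{L-1})$, and call the other coefficients \emph{outer}. We give the decoder extra information and bound its error from below.

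\emph{Step 1: directions that carry signal energy.} The Gram matrix of $g_0,\dots,g_{L-1}$ in $L^2(\R)$ is Toeplitz with symbol $|\hat g|^2$. By (P3), there is $\gamma>0$ such that at least $(R+(P+2)\rho)L$ of its eigenvalues exceed $2\gamma$ when $L$ is large. The Gram matrix in $L^2(\R\setminus[0,L])$ has trace at most $C$, so at most $C/\gamma$ of its eigenvalues exceed $\gamma$. Hence, for large $L$, there is a subspace $V\subset\R^L$ with $\dim V\ge N+q$ and
\begin{equation}\label{eq:energy}
\int_0^L\Bigl|\sum_{j=0}^{L-1}f_jg_j(t)\Bigr|^2dt\ge\gamma|\mathbf f|^2\qquad\text{for }\mathbf f\in V .
\end{equation}

\emph{Step 2: one auxiliary channel per type.} Choose a reference channel of each type $l$. Build an auxiliary copy of it, with the same initial state, whose $k$th threshold is $\theta+\varepsilon\zeta_k$. All the $\zeta_k$ are uniform on $[0,1]$, independent of each other and of everything else. Let $s_1<\dots<s_{N_l}$ be its first spike times and put $s_0=0$. Choose $\varepsilon=\varepsilon(L)>0$ so small that $\lambda\varepsilon\le(\mu-c)/2$ and each $s_k$ is always within $1/L$ of the $k$th spike of the reference channel. Collect these times, over all types, in $\mathbf s\in\R^N$.

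Given $x$, the thresholds are recovered from $\mathbf s$ by
\begin{equation}\label{eq:zeta}
\theta+\varepsilon\zeta_k=\cL_{s_{k-1},s_k}(x+\beta)+\mathbf 1_{k=1}\,e^{-\lambda s_1}v(0).
\end{equation}
Conversely, increasing times for which~\eqref{eq:zeta} gives $\zeta_k\in[0,1]$ are the spike times for those thresholds, because $\dot v>0$ whenever $v\le\theta+\varepsilon$. The Jacobian of $\mathbf s\mapsto\boldsymbol\zeta$ is triangular. So, given the outer coefficients, $(\mathbf a,\mathbf s)$ has a density proportional to
\begin{equation}\label{eq:density}
\mathbf 1\{\boldsymbol\zeta(\mathbf a,\mathbf s)\in[0,1]^N\}\;\prod_{j=0}^{L-1}p(a_j)\;\prod_{l,k}\bigl(\mu+x(s_k)-\lambda\varepsilon\zeta_k\bigr),
\end{equation}
where the type index is suppressed. Each factor of the last product lies in $[(\mu-c)/2,\mu+c]$.

\emph{Step 3: the remaining entropy.} For fixed $\mathbf s$, the map $\mathbf a\mapsto\boldsymbol\zeta(\mathbf a,\mathbf s)$ is affine, of rank at most $N$. Choose measurably a $q$-dimensional subspace $W(\mathbf s)\subset V$ along which it is constant, with an orthonormal basis. Let $\cG$ be generated by the outer coefficients, $\mathbf s$, and the projection of $\mathbf a$ onto $W^\perp$. Let $\mathbf u\in\R^q$ be the coordinates of its projection onto $W$.

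Given $\cG$, the vector $\mathbf a$ has a density on the slice $\mathcal K=(\mathbf a+W)\cap[-1,1]^L$. The indicator in~\eqref{eq:density} is constant on $\mathcal K$, and the other factors vary by at most $e^{CL}$ in total. The density is therefore at most $e^{CL}/\vol_q\mathcal K$.

Let $\Lambda$ be the diagonal matrix with entries $1-|a_j|\le1$. Then $\mathcal K-\mathbf a$ contains $\Lambda(\Lambda^{-1}W\cap[-1,1]^L)$, and $\Lambda$ multiplies $q$-dimensional volumes by at least $\det\Lambda$. By (P4), $\vol_q\mathcal K\ge\prod_j(1-|a_j|)$. Since $\E\log(1-|a_0|)$ is finite, the conditional differential entropy satisfies
\begin{equation}\label{eq:entropy}
\mathsf h(\mathbf u\mid\cG)\ge-C_1L .
\end{equation}
The constant $C_1>0$ does not depend on $\varepsilon$, $\sigma$, $M$ or the initial states.

\emph{Step 4: the information in the actual channels.} Let channel $i$ have type $l$. Let $\Delta^{(i)}_t$ be its phase minus that of the reference channel, and let $\chi_i$ be the limit given by Theorem~\ref{thm:sync}. Since speeds are bounded below, for $2\le k<N_l$ we have
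\[
|t_k^{(i)}-s_{k-\chi_i}|\le C\bigl|\Delta^{(i)}_{t^{(i)}_k}-\chi_i\bigr|+1/L .
\]
For $k=1$ the left side is bounded. The quantity $|\Delta_t^{(i)}-\chi_i|\le2$ is the distance between two solutions of~\eqref{eq:phase}. By~\eqref{eq:dist}, it changes by a bounded factor over a unit of time. Hence
\begin{equation}\label{eq:close}
\E\sum_{k<N_l}|t_k^{(i)}-s_{k-\chi_i}|^2\le C+C\int_0^{CL}\E|\Delta_t^{(i)}-\chi_i|\,dt=o(L).
\end{equation}
Let $\tilde{\mathbf t}$ consist of the jittered times with $k<N_l$ in all channels, whether or not these spikes fall in $(0,L]$. Let $\mathbf n$ consist of the $\chi_i$ and the numbers of spikes of the channels in $(0,L]$. Its entropy is $O(M\log L)$. The chain rule, (P5) and~\eqref{eq:close} give
\[
I(\mathbf u;\tilde{\mathbf t},\mathbf n\mid\cG)\le O(M\log L)+\frac1{2\sigma^2}\,\E\sum_{i,k}|t_k^{(i)}-s_{k-\chi_i}|^2=o(L)
\]
for fixed $M$ and $\sigma$.

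\emph{Step 5: the error.} Let $\cH$ be generated by $\cG$, $\tilde{\mathbf t}$ and $\mathbf n$. By~\eqref{eq:entropy} and Step 4, $\mathsf h(\mathbf u\mid\cH)\ge-(C_1+o(1))L$. The vector $\mathbf a-\E[\mathbf a\mid\cH]$ lies in $W\subset V$. So~\eqref{eq:energy} and (P5) yield
\[
\E\int_0^L\bigl|x-\E[x\mid\cH]\bigr|^2dt\ge\frac{\gamma q}{2\pi e}\exp\Bigl(-2(C_1+o(1))\frac Lq\Bigr).
\]
Finally, take any decoder and clip its output to $[-c,c]$. Set the output to zero if some channel of some type $l$ has at least $N_l$ spikes in $(0,L]$. This event has probability $o(1)$, so the expected error increases by at most $o(L)$. The modified decoder is $\cH$-measurable. The proposition follows with $D_*=\gamma\rho\,e^{-2C_1/\rho}/(2\pi e)$.
\end{proof}

\subsection{Robust Reconstruction Above the Nyquist Rate}

We now assume a common leak. Uniqueness then depends only on the number of distinct spike times.

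\begin{lemma}\label{lem:unique}
Take one trajectory on $\R$ for each of $M$ channels with a common leak $\lambda>0$. Suppose that the number of distinct spike times in $[-T,T]$ is at least $(2R'+o(1))T$, where $R'>\Omega/\pi$. If $h\in\cB_{2c}$ and $\cL_{t_k,t_{k+1}}(h)=0$ for all consecutive spikes of every channel, then $h=0$.
\end{lemma}

\begin{proof}
The function $H(t)=\int_0^\infty e^{-\lambda u}h(t-u)\,du$ lies in $\cB_{2c/\lambda}$. In each channel, $e^{\lambda t_k}H(t_k)$ does not depend on $k$, and it tends to $0$ as $k\to-\infty$. So $H$ vanishes at all spike times. By (P1), $H=0$, and $h=H'+\lambda H=0$.
\end{proof}

Machines of different types could conceivably lock to the input in such a way that a positive fraction of their spikes coincide. The next lemma, proved in Appendix~\ref{app:proofs}, excludes this for all initial states at once.

\begin{lemma}\label{lem:collide}
Consider two distinct types with the same leak $\lambda>0$, driven by bandlimited noise. Almost surely, every pair of trajectories on $\R$, one of each type, has at most two spike times in common.
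\end{lemma}

The decoder fits~\eqref{eq:meas} by least squares over the convex set $\cB_c$:
\begin{equation}\label{eq:decoder}
\hat x\in\operatorname*{arg\,min}_{h\in\cB_c}\ \sum_{i,k}\Bigl(\cL_{\tilde t_k^{(i)},\tilde t_{k+1}^{(i)}}(h+\beta_i)-\theta_i\Bigr)^2 .
\end{equation}
A measurable minimizer exists by compactness and continuity, and any such choice will do. It uses neither the initial states nor $\sigma$.

\begin{prop}\label{prop:direct}
Let the input be bandlimited noise, let the channels have a common leak $\lambda>0$, and let $R>\Omega/\pi$. Then~\eqref{eq:decoder} achieves robust reconstruction.
\end{prop}

\begin{proof}
Here constants may depend on $M$. The partial derivatives of $\cL_{s,t}(h)$ in $s$ and $t$ are bounded by $2\sup|h|$. So, for $h\in\cB_c$, each residual in~\eqref{eq:decoder} differs from $\cL_{t_k,t_{k+1}}(h-x)$ by at most $C\sigma(|\xi_k|+|\xi_{k+1}|)$. Comparing the minimizer with the feasible point $x$ gives
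\begin{equation}\label{eq:resid}
\E\sum_{i,k}\cL_{t^{(i)}_k,t^{(i)}_{k+1}}(\hat x-x)^2\le C\sigma^2L .
\end{equation}

For a coefficient sequence $a$ and an integer $m\ge1$, let $\Psi_m(a)\le4c^2$ be the maximum of $\int_0^1h^2$ over all $h\in\cB_{2c}$ and all phases in $[0,1]^M$ at time $0$ for which
\[
\sum_i\ \sum_{-m<t^{(i)}_k<t^{(i)}_{k+1}<m}\cL_{t^{(i)}_k,t^{(i)}_{k+1}}(h)^2\le\frac1m .
\]
Spike times depend continuously on $a$ and on the phases, so this constraint is closed. Thus $\Psi_m$ is upper semicontinuous, and it decreases with $m$.

We claim that $\Psi_m\to0$ almost surely. If $\lim_m\Psi_m(a)>0$, a convergent subsequence of maximizers gives trajectories and a nonzero $h\in\cB_{2c}$ for which all the terms $\cL_{t_k,t_{k+1}}(h)$ vanish. For almost every $a$, Lemma~\ref{lem:collide} shows that any such trajectories have at least $(2R+o(1))T$ distinct spike times in $[-T,T]$. This contradicts Lemma~\ref{lem:unique} and proves the claim. By dominated convergence, $\E\Psi_m\to0$.

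For an integer $n\in[m,L-m]$, let $\Sigma_n$ be the part of the sum in~\eqref{eq:resid} with both spikes in $(n-m,n+m)$. Distinguishing whether or not $\Sigma_n\le1/m$, we find
\[
\int_n^{n+1}(\hat x-x)^2\le\Psi_m\bigl((a_{n+j})_j\bigr)+4c^2m\,\Sigma_n .
\]
Each term of~\eqref{eq:resid} occurs in at most $2m$ of the $\Sigma_n$. Summing over $n$ gives
\[
\limsup_{L\to\infty}\frac1L\,\E\int_0^L(\hat x-x)^2\le\E\Psi_m+Cm^2\sigma^2 .
\]
Let $\sigma\to0$ and then $m\to\infty$.
\end{proof}

The two propositions combine into our main result.

\begin{thm}\label{thm:main}
Let bandlimited noise (Definition~\ref{def:noise}) be encoded by $M$ TEMs that satisfy~\eqref{eq:bias}, have positive leaks, and start from arbitrary deterministic states. Let $R$ be the sum of the firing rates of their distinct types.
\begin{enumerate}
\item If $\Omega>\pi R$, robust reconstruction is impossible. Moreover, $\liminf_{L}D_L(\sigma)\ge D_*>0$ for all $\sigma>0$, where $D_*$ depends only on the law of the input and the set of types.
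\item If $\Omega<\pi R$ and the leaks are equal, robust reconstruction is possible. It is achieved by~\eqref{eq:decoder}, without knowledge of the initial states.
\end{enumerate}
\end{thm}

\subsection{Shifted Integrators and Shifted Thresholds}

We can now compare three ways of building an array.

\begin{cor}\label{cor:design}
Let bandlimited noise be encoded by $M$ TEMs that share $\kappa$, $b$ and $\lambda$ and satisfy~\eqref{eq:bias}.
\begin{enumerate}
\item If $\lambda=0$, the thresholds equal $\delta$, and the initial states are distinct and known, robust reconstruction is possible for $\Omega<M\pi b/(2\kappa\delta)$.
\item If $\lambda>0$ and the thresholds equal $\delta$, it is impossible for $\Omega>\pi\bigl(b/(2\kappa\delta)+\lambda/2\bigr)$, whatever $M$ and the initial states are.
\item If $\lambda>0$ and the thresholds $\delta_1,\dots,\delta_M$ are pairwise different, it is possible for $\Omega<\pi\sum_i\bigl(b/(2\kappa\delta_i)-\lambda/2\bigr)$, whatever the initial states are.
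\end{enumerate}
\end{cor}

\begin{proof}
Parts 2 and 3 follow from Theorem~\ref{thm:main} and~\eqref{eq:rate}. In part 1, the merged spikes are the times at which $bt+\int_0^tx$ meets a known periodic set with $M$ points per period $\theta$. They have bounded gaps and, almost surely, rate $Mb/\theta$. Their order is known, and so is the integral of $x+b$ between consecutive ones. Fit these integrals in~\eqref{eq:decoder}. If $h\in\cB_{2c}$ has zero integral between all consecutive merged spikes, a primitive of $h$ is bounded and vanishes at all of them, so $h=0$ by (P1). The proof of Proposition~\ref{prop:direct} now applies, with the maximum in $\Psi_m$ taken over the translates of the periodic set.
\end{proof}

In case 2, channels with distinct initial states never spike at exactly the same time, since the flow is injective. By Lemma~\ref{lem:unique}, their exact spike times on $\R$ almost surely determine $x$ within $\cB_c$ when $\Omega<M\pi r$. Throughout the range $\pi r<\Omega<M\pi r$, the signal is thus determined by exact spike times, and yet no fixed clock precision brings the error on long records below $D_*$.

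\section{Conclusion}

We have determined the critical bandwidth for robust reconstruction of bounded bandlimited noise from TEMs with a common positive leak, under the bias condition~\eqref{eq:bias}. It is $\pi$ times the total firing rate of the distinct machines. Identical machines synchronize and count once. Machines with different thresholds or biases almost never spike together, and their rates add. For an array that is to run indefinitely, diversity should therefore be placed in the parameters rather than in the initial states.

Several questions remain. We have not treated the boundary case $\Omega=\pi R$, and for unequal leaks we have proved only the impossibility part. The proofs give no rate of synchronization, so shifted integrators may still be useful on records of moderate length. They also do not quantify the clock precision needed when the thresholds are close. Finally, our model puts noise only on the recorded times. Independent noise inside the integrators would oppose synchronization~\cite{knight1972} while corrupting the measurements, and this trade-off is not covered here.

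\appendices
\section{Previous Results}\label{app:previous}

\textbf{(P1) Bounded bandlimited functions}~\cite{boas1954}. A bounded function $h$ with spectrum in $[-\Omega,\Omega]$ extends to an entire function with $|h(t)|\le e^{\Omega|\operatorname{Im}t|}\sup_\R|h|$. It is zero if $\Omega<\pi$ and it vanishes at $0,1,2,\dots$ (Carlson's theorem). It is also zero if it has at least $(2R'+o(1))T$ zeros in $[-T,T]$ with $R'>\Omega/\pi$ (Jensen's formula).

\textbf{(P2) Wiener's division lemma}~\cite{katznelson2004}. If $g,\psi\in L^1(\R)$, and $\hat\psi$ has compact support on which $\hat g\ne0$, then $\psi=w*g$ for some $w\in L^1(\R)$ with the same spectrum as $\psi$. An integrable bandlimited function $w$ is bounded, tends to zero at infinity, and satisfies $\sup_s\sum_j|w(j-s)|<\infty$~\cite{boas1954}.

\textbf{(P3) Szeg\H{o}'s theorem}~\cite{grenander1958}. Let $f$ be real and continuous on $[-\pi,\pi]$. The empirical eigenvalue distribution of the $L\times L$ Toeplitz matrix with symbol $f$ converges weakly to the law of $f(\omega)$, with $\omega$ uniform on $[-\pi,\pi]$.

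\textbf{(P4) Vaaler's theorem}~\cite{vaaler1979}. Every $q$-dimensional linear subspace of $\R^L$ meets $[-1,1]^L$ in a set of $q$-dimensional volume at least $2^q$.

\textbf{(P5) Information inequalities}~\cite{cover2006}. For a random vector $\mathbf u\in\R^q$,
\[
\E\bigl|\mathbf u-\E[\mathbf u\mid\cH]\bigr|^2\ge\frac q{2\pi e}\,e^{2\mathsf h(\mathbf u\mid\cH)/q}.
\]
If $\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf u,\mathbf t,\mathcal F)$, and $\mathbf t'$ is $\mathcal F$-measurable, then
\[
I(\mathbf u;\mathbf t+\sigma\boldsymbol\xi\mid\mathcal F)\le\E|\mathbf t-\mathbf t'|^2/(2\sigma^2).
\]

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:wegner}]
Fix a horizon $T$ and let
\[
\Gamma=\sup\bigl\{\E_+F'_{u,t}(F_{s,u}(z)):\ s_0\le s\le u\le t\le T,\ z\in\R\bigr\}.
\]
This is finite by~\eqref{eq:dist}. It suffices to bound $\Gamma$ in terms of $A$ alone, since the lemma follows by taking $s=u=s_0$ and integrating in $z$. For given $(s,t,z)$, write $\varphi(u)=F_{s,u}(z)$ and
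\[
K(u)=\mathbf 1_{[s,t]}(u)\,\E_+\bigl[Z(\varphi(u))F'_{u,t}(\varphi(u))\bigr],\qquad 0\le K\le\Gamma\nu/\mu .
\]

We first bound $\langle K,g_j\rangle$ for $j\ge0$. By~\eqref{eq:var}, it equals $\E_+\partial_{a_j}F_{s,t}(z)$. Let $\osc_j$ denote the oscillation as $a_j$ runs over $[-1,1]$. Integrating by parts against the $C^1$ density $p$ gives
\[
|\langle K,g_j\rangle|\le C\,\E_+\osc_jF_{s,t}(z).
\]
Let $m\ge1$ and cut $[s,t]$ at $j-m$ and $j+m$ into at most three intervals $I$, with flows $F_I$. By~\eqref{eq:add},
\[
\osc_jF_{s,t}(z)\le6+\sum_I\osc_jF_I(0).
\]
Each piece now starts from a deterministic phase. The piece inside $[j-m,j+m]$ contributes at most $Cm$, because speeds are bounded. For the other pieces, \eqref{eq:var} and the definition of $\Gamma$ give
\[
\E_+\osc_jF_I(0)\le\frac{\E_+|\partial_{a_j}F_I(0)|}{\min p}\le C\,\Gamma\int_{|u|\ge m}|g(u)|\,du\le\frac{C\,\Gamma}{m^2}.
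\]
Therefore
\begin{equation}\label{eq:selfbound}
\sup_{j\ge0}|\langle K,g_j\rangle|\le Cm+C\,\Gamma/m^2 .
\end{equation}

Next choose $(s,u,t,z)$ at which the expectation defining $\Gamma$ is at least $\Gamma/2$. Let $n=\lceil\max(u,0)\rceil$, so that $\|x\|_{[u,n+1]}\le A+3c$. If $t<n+1$, then~\eqref{eq:dist} gives $\Gamma\le2e^{C(A+3c)}$. Otherwise, the chain rule and~\eqref{eq:dist} give
\[
F'_{u',t}(\varphi(u'))\ge e^{-C(A+3c)}F'_{u,t}(\varphi(u))\qquad\text{for }u'\in[n,n+1].
\]
Hence $\int_n^{n+1}K\ge\gamma\,\Gamma\nu/\mu$, with $\gamma=\gamma(A)>0$. Apply Lemma~\ref{lem:complete}(ii) to $K(\cdot+n)\mu/(\Gamma\nu)$. Since $n\ge0$, \eqref{eq:selfbound} yields
\[
\gamma'\,\Gamma\nu/\mu\le Cm+C\,\Gamma/m^2 .
\]
For $m$ large in terms of $A$, the last term is at most half of the left side. This bounds $\Gamma$.

Finally, $-\varphi(-t)$ solves~\eqref{eq:phase} with $Z(-\,\cdot)$ in place of $Z$ and with input $x(-t)$, which is bandlimited noise with filter $g(-\,\cdot)$. We used only the bounds on $Z$ and on the speed, together with~\eqref{eq:add}, \eqref{eq:dist} and~\eqref{eq:var}. All of these hold for the reversed equation.
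\end{proof}

To prove Lemma~\ref{lem:pattern}, we consider deterministic continuous inputs with $\|x\|_\R<\infty$ and $\inf x>-\mu$. The speed is then positive, \eqref{eq:der} holds, and~\eqref{eq:dist} holds with a constant depending on $x$. Every trajectory has limits $z_\pm=\lim_{t\to\pm\infty}(\varphi(t)-\nu t)$, and the maps $\varphi(0)\mapsto z_\pm$ are bi-Lipschitz. Define the \emph{scattering map} $S[x]:z_-\mapsto z_+$. It is increasing, commutes with integer translations, and is the uniform limit of $z\mapsto F_{-\ell,\ell}(z-\nu\ell)-\nu\ell$. Its right derivative is given by~\eqref{eq:der} over the whole line, since that expression converges uniformly. Put $S_\alpha=S[-\alpha\psi]$ for $|\alpha|<\mu$.

\begin{lemma}\label{lem:break}
For every $d\in(0,1)$ and $\alpha_0\in(0,\mu)$, there are $\alpha\in[0,\alpha_0]$ and $z$ with $S_\alpha(z+d)-S_\alpha(z)<d$.
\end{lemma}

\begin{proof}
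We first show that $S_\alpha(z)$ is real analytic in $(\alpha,z)$. The spike that follows a spike at $t$ is $f_\alpha(t)=t+\tau$, where
\[
\int_0^\tau e^{-\lambda(\tau-u)}\bigl(\beta-\alpha\psi(t+u)\bigr)\,du=\theta .
\]
At the solution, the $\tau$-derivative of the left side is $\mu-\alpha\psi(t+\tau)>0$. So $f_\alpha(t)$ is real analytic. Now let $\alpha$ and $t$ be complex, with $|\alpha|<\mu$, $|\operatorname{Im}t|<1$ and $\operatorname{Re}t$ large. Near $\tau=1/\nu$, the equation is an $O(|t|^{-2})$ perturbation of one with a simple root at $1/\nu$. By Rouch\'e's theorem, $f_\alpha$ extends holomorphically with $f_\alpha(t)=t+1/\nu+O(|t|^{-2})$. These errors are summable along an orbit. Hence $f_\alpha^k(t)-k/\nu$ converges uniformly for $|\operatorname{Im}t|<1/2$ and $\operatorname{Re}t$ large.

Label a trajectory by the time $t_0$ at which $\varphi(t_0)=0$. After finitely many steps its spikes enter the region above, so $z_+=\lim_k(k-\nu f_\alpha^k(t_0))$ is real analytic in $(\alpha,t_0)$. The preceding spike $t-\tau$ is defined by $\int_0^\tau e^{-\lambda u}(\beta-\alpha\psi(t-u))\,du=\theta$, and the same argument shows that $z_-$ is real analytic. The map $t_0\mapsto z_-$ is locally bi-Lipschitz, so it has an analytic inverse. This proves the claim.

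Suppose that the lemma fails. The periodic function $S_\alpha(z+d)-S_\alpha(z)$ has mean $d$, so it equals $d$ for all $z$ and all $\alpha\in[0,\alpha_0]$. By analyticity, this holds for all $\alpha\in[0,\mu)$. In particular,
\begin{equation}\label{eq:sym}
S'_\alpha(z+d)=S'_\alpha(z).
\end{equation}

We now let $\alpha\uparrow\mu$. The input $-\alpha\psi$ is nonpositive, so the speed is at most $\nu$ and $\sum_k\psi(t_k)\le C$. Because $\lambda>0$, we have $\alpha\psi/\beta\le\mu/\beta<1$. Thus~\eqref{eq:der} gives, uniformly in $\alpha$ and in the trajectory,
\begin{equation}\label{eq:blow}
\log S'_\alpha(z_-)=-\sum_k\log\bigl(1-\alpha\psi(t_k)/\mu\bigr)+O(1).
\end{equation}
Moreover, every term of the sum in~\eqref{eq:der} is nonnegative. So $F'_{s,0}\ge1/C_2$ for all $s<0$, and $\varphi(0)\mapsto z_-$ is $C_2$-Lipschitz, with $C_2$ independent of $\alpha$.

Let $z_\alpha$ be the value of $z_-$ for the trajectory with $\varphi(0)=0$. Since $\psi(0)=1$, \eqref{eq:blow} shows that $S'_\alpha(z_\alpha)\to\infty$. The trajectory with $z_-=z_\alpha+d$ has $\varphi(0)\in[d/C_2,\,1-(1-d)/C_2]$. It therefore has no spike in a fixed neighborhood of $0$, outside of which $\psi$ is bounded away from $1$. By~\eqref{eq:blow}, $S'_\alpha(z_\alpha+d)$ stays bounded. This contradicts~\eqref{eq:sym}.
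\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Call $x=\sum_ja_jg_j$ \emph{admissible} if $\sum_j|a_j|<\infty$ and $\sup_j|a_j|<1$. Then $|x|\le c$ and $\|x\|_\R\le C\sum_j|a_j|$. By~\eqref{eq:dist} and~\eqref{eq:var}, the flows of two admissible inputs $x,x'$ over an interval $I$ differ by at most
\begin{equation}\label{eq:cont}
Ce^{C(\|x\|_\R+\|x'\|_\R)}\int_I|x-x'| .
\end{equation}
Let $d\le1-\eta$ be the infimum of the length of $S[x](J)$, over admissible $x$ and closed intervals $J$ of length $1-\eta$. We show that $d=0$.

Suppose that $d>0$. Apply Lemma~\ref{lem:break} with $\alpha_0$ so small that $\alpha_0\sup|w|\le1/2$. By continuity, there are $\alpha\le\alpha_0$, $z$ and $d'>d$ with $S_\alpha(z+d')-S_\alpha(z)<d$. Choose an admissible $x$ and an interval $J$ with $S[x](J)\subset[z',z'+d']$ for some $z'$. Consider
\[
x_s=x-\alpha\psi(\cdot-s),\qquad s\to\infty\ \text{ along values with }\ z'+\nu s\in z+\Z .
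\]
By~\eqref{eq:pulse}, $x_s$ is admissible for large $s$. The scattering map of the delayed pulse alone is $S_\alpha(\cdot+\nu s)-\nu s$. Applying~\eqref{eq:cont} on each side of the time $s/2$ shows that, uniformly,
\[
S[x_s]=S_\alpha(S[x]+\nu s)-\nu s+o(1).
\]
So $S[x_s](J)$ has length less than $d$ for large $s$, a contradiction.

Hence $|S[x](J)|<\eta$ for some admissible $x$ and some $J$. By~\eqref{eq:cont}, this remains true for a long enough finite truncation $\bar x$ of $x$. For all large $\ell$, the interval $J-\nu\ell$ then has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collide}]
For $i=1,2$, let $f_i$ map a spike time of type $i$ to the next one. By~\eqref{eq:meas} and the implicit function theorem, $f_i$ and $f_i^{-1}$ are $C^1$ in the time and in any finite set of coefficients. If two trajectories have three common spike times, they have three consecutive common ones, $t^-<t<t^+$. For some positive integers $m_1,m_2,n_1,n_2$, the functions
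\[
U^+(t,a)=f_1^{m_1}(t)-f_2^{m_2}(t),\qquad U^-(t,a)=f_1^{-n_1}(t)-f_2^{-n_2}(t)
\]
then both vanish. We show that their gradients in $a$ are linearly independent at this point.

Differentiate~\eqref{eq:meas} with respect to $a_j$, keeping the spike at $t$ fixed. For either machine,
\[
e^{\lambda t_{k+1}}\bigl(\mu+x(t_{k+1})\bigr)\,\partial_{a_j}t_{k+1}-e^{\lambda t_k}\bigl(\beta+x(t_k)\bigr)\,\partial_{a_j}t_k=-\int_{t_k}^{t_{k+1}}e^{\lambda u}g_j(u)\,du .
\]
Solving this recursion forward and backward from $t$ gives
\[
\partial_{a_j}U^\pm=\mp\langle K^\pm,g_j\rangle,\qquad K^\pm(u)=e^{\lambda u}\bigl(Q_1^\pm(u)-Q_2^\pm(u)\bigr).
\]
Here $Q_i^\pm$ is a positive step function on the interval between $t$ and $t^\pm$, and is zero elsewhere. At each spike $t_k$ of machine $i$ inside that interval, its left and right values have the ratio $(\beta_i+x(t_k))/(\mu_i+x(t_k))\ne1$. It has no other interior jumps. Next to $t^+$ and $t^-$, respectively,
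\[
Q_i^+=\frac{e^{-\lambda t^+}}{\mu_i+x(t^+)},\qquad Q_i^-=\frac{e^{-\lambda t^-}}{\beta_i+x(t^-)} .
\]

Fix a sign. If one of the machines spikes strictly between $t$ and $t^\pm$, that spike is not shared. Exactly one of $Q_1^\pm,Q_2^\pm$ jumps there, so $K^\pm\ne0$. Otherwise, both machines go from reset to threshold over the same interval, of some length $\tau$. Subtracting their equations~\eqref{eq:meas} gives
\[
\mu_1-\mu_2=e^{-\lambda\tau}(\beta_1-\beta_2).
\]
Since the types differ, this forces both $\mu_1\ne\mu_2$ and $\beta_1\ne\beta_2$. Again $K^\pm\ne0$.

The nonzero functions $K^+$ and $K^-$ live on nonoverlapping bounded intervals, so they are linearly independent. By Lemma~\ref{lem:complete}(i), so are the two gradients. Hence $\det\partial(U^+,U^-)/\partial(a_j,a_{j'})\ne0$ for some $j\ne j'$.

Now fix the integers $m_1,m_2,n_1,n_2,j,j'$ and all coefficients other than $a_j,a_{j'}$. The points $(t,a_j,a_{j'})\in\R\times(-1,1)^2$ at which $U^+=U^-=0$ and this determinant is nonzero form a one-dimensional $C^1$ manifold. Its projection onto the $(a_j,a_{j'})$-plane has zero area. The corresponding set of sequences $a$ is $\sigma$-compact, hence measurable, and has probability zero by Fubini's theorem. A countable union over the six integers completes the proof.
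\end{proof}

\end{document}
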